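# Duality in convex minimum cost flow problems on countable networks with infinite degrees

Claude

*Autonomous unpublished manuscript*

## Abstract

Nourollahi and Ghate proved that feasible convex minimum cost flow problems on countably infinite networks have no duality gap when degrees and capacities are finite and costs are monotone and summable. We drop these restrictions and determine what becomes of the gap. We assume that the network is connected, that costs are nonnegative, convex and lower semicontinuous, and that some feasible flow has finite cost. Flows are required to be absolutely summable at each node. For prices with dispersed support, we prove that the dual value equals the value of a relaxed flow problem, in which balance may be violated at a linear charge, but only at nodes that dominate a ray. Hence there is no gap if there are no such nodes, or if capacities are summable at each of them. We then show that a network admits a set of prices for which the arc-separable dual is exact for all data if and only if it has no dominated ray or no double ray. Finally, the unseparated Lagrangian dual, with bounded prices and flows of summable imbalance, is exact on every network. We apply the results to infinite-horizon shortest path problems with infinitely many actions.

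## 1 Introduction

This paper concerns convex minimum cost flow problems on countably infinite networks in which a node may meet infinitely many arcs. Such nodes appear in infinite-horizon planning whenever a state offers infinitely many decisions. We ask when node prices can certify the optimal cost. We first review what is known and explain why infinite degrees call for a different argument.

On a finite network, a convex flow problem with a feasible flow of finite cost has no duality gap, by the work of Minty and Rockafellar [11, 16]. On infinite networks, Sharkey and Romeijn [18] obtained strong duality for linear costs and integer data. The result closest to ours is Theorem 4.6 of Nourollahi and Ghate [13]. It gives a zero gap for feasible problems under three restrictions: finite node degrees; finite capacities $u_e$; and continuous, convex, nondecreasing costs with $c_e(0)=0$ and $\sum_e c_e(u_e)<\infty$.

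Related work takes several directions. Oettli and Yamasaki [14] studied duality on locally finite networks, and Ryan, Smith and Epelman [17] removed capacities for acyclic pure-supply networks with linear costs. Ghate [7] developed duality for countably infinite monotropic programs. Luc and Volle [10] gave abstract criteria for strong duality in such programs, obtained zero gaps with finitely supported multipliers, and applied these results to flows. For networks that need not be locally finite, Muku and Yamasaki [12] studied feasibility, and Aharoni et al. [1] proved a max-flow min-cut theorem. We know of no earlier result that determines the dual value of the convex problem with infinite degrees, or that classifies the networks on which the gap vanishes.

Infinite degrees raise three difficulties. First, flow balance is no longer preserved under componentwise limits, so the compactness argument of [13] is unavailable. Second, finitely supported prices and finite-horizon truncations can both miss the optimal value, even on a tree (Example 7.2). Third, the theorem itself can fail when only the degree assumption is dropped (Example 4.8). We show that this failure comes from one configuration: a node joined to a one-way infinite path by infinitely many otherwise disjoint paths. Such a node is called *dominating*.

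### 1.1 Contributions and paper organization

Section 2 formulates the problem and introduces the prices with dispersed support. All results are proved for connected networks under its assumptions A1 and A2: nonnegative, convex, lower semicontinuous costs and a finite optimal value. Section 3 establishes weak duality and complementary slackness.

Section 4 contains the main result, Theorem 4.6. It identifies the dual value, on every network, with the value of a flow problem that is relaxed only at dominating nodes. Corollary 4.7 deduces a zero duality gap when there are no dominating nodes, or when capacities are summable at each of them. It contains Theorem 4.6 of [13] and requires none of the three restrictions listed above.

Section 5 shows that the obstruction is intrinsic. If a network has both a dominating node and a two-way infinite path, no set of prices makes the arc-separable dual exact for all data. On every other network, some set does (Theorem 5.1). Section 6 shows that the gap arises from separating the Lagrangian over arcs: before separation, and over flows of summable imbalance, bounded prices close it on every network (Theorem 6.1). Section 7 treats shortest path problems. We make no claim about attainment of the optimal values or about hypernetworks.

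Several ideas are borrowed. Dispersed sets are due to Jung [8]. Passing to a compact problem through countably many small losses, with submodularity supplying continuity from below, is the method of Choquet's capacitability theory [4]. Kellerer [9] used that theory for transport duality. Contractions are a standard tool for Dirichlet forms; see [15] for convex energies on graphs. In optimal transport, a dual objective defined through a reference solution appears in [3], and [2] identifies a dual value with a relaxed primal value by an $L^1$ perturbation argument.

## 2 Problem formulation

Let $\mathcal G=(\mathcal N,\mathcal A)$ be a directed network with a countably infinite set of nodes and a countable set of arcs. Parallel arcs are allowed and loops are not. We write $e=(i,j)$ when $e$ leads from $i$ to $j$. Paths, neighbors and components are defined without regard to direction, and $\mathcal G$ is assumed connected. For real $t$, put $t^\pm\triangleq\max\{\pm t,0\}$.

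A *flow* is a vector $x\in\Re^{\mathcal A}$ such that $\sum_{e\ni i}|x_e|<\infty$ at each node $i$. Its net outflow at $i$ is
$$\operatorname{div}_i x\triangleq\sum_{e\text{ leaves }i}x_e-\sum_{e\text{ enters }i}x_e .$$
Given supplies $b\in\Re^{\mathcal N}$ and arc costs $c_e$, the primal problem is
$$(P)\qquad V\triangleq\inf\Big\{C(x)\triangleq\sum_{e\in\mathcal A}c_e(x_e)\ :\ x\text{ is a flow},\ \operatorname{div}x=b\Big\}.$$
We assume throughout that

**A1.** each $c_e:\Re\to[0,\infty]$ is convex and lower semicontinuous; and

**A2.** $V<\infty$.

Bounds on arc flows, if any, are expressed by infinite costs. Using A2, we fix a feasible *reference flow* $x^0$ with $C(x^0)<\infty$.

For a price $y\in\Re^{\mathcal N}$ and an arc $e=(i,j)$, let $\Delta_ey\triangleq y_i-y_j$. The arc-separable dual function is
$$\phi(y)\triangleq\sum_{e\in\mathcal A}\psi_e(y),\qquad \psi_e(y)\triangleq\inf_{s\in\Re}\big\{c_e(s)-(s-x_e^0)\Delta_ey\big\}.\tag{1}$$
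Since $\psi_e(y)\le c_e(x_e^0)$, the series is well defined in $[-\infty,\infty)$, and it converges absolutely when it is finite. The function $\phi$ is concave and $\phi(0)\ge0$. The reference flow replaces the usual term $\sum_i b_iy_i$, which need not converge here. Lemma 3.4 shows that (1) extends the usual formula.

A *ray* is a one-way infinite path without repeated nodes, and a *double ray* is a two-way infinite one. For a ray $R$ and a finite set $S$ of nodes, let $K(S,R)$ be the component of $\mathcal G-S$ that contains a tail of $R$.

**Definition 2.1.** A set $U\subseteq\mathcal N$ is *dispersed* if for every ray $R$ there is a finite $S$ with $K(S,R)\cap U=\emptyset$. A node $v$ *dominates* a ray $R$ if $v\in K(S,R)$ for every finite $S\not\ni v$. A node is *dominating* if it dominates some ray.

Finite sets are dispersed, as are subsets and finite unions of dispersed sets. A dispersed set contains no ray. A node $v$ dominates $R$ exactly when infinitely many paths lead from $v$ to $R$ and are disjoint except at $v$. To find these paths, choose them one at a time, letting $S$ consist of the nodes other than $v$ used so far. Consequently, trees have no dominating nodes, and neither do networks in which every node has finitely many neighbors.

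We will use the star–comb lemma [5, Lemma 8.2.2]. It states that, for an infinite set $U$ of nodes in a connected graph, either some ray is joined to $U$ by infinitely many disjoint paths, or some node is joined to $U$ by infinitely many paths that are otherwise disjoint. In the first case $U$ is not dispersed. Thus, if all degrees are finite, the dispersed sets are just the finite sets.

Our prices form the linear space
$$Y\triangleq\{y\in\Re^{\mathcal N}:\operatorname{supp}y\text{ is dispersed}\},$$
and the dual problem is
$$(D)\qquad W\triangleq\sup_{y\in Y}\phi(y).$$

It remains to define the relaxed problem. For a dominating node $i$, let $I_i$ be the closure of
$$\{y_i: y\in Y,\ \phi(y)>-\infty\},\tag{2}$$
which is an interval containing $0$. For every other node, let $I_i\triangleq\Re$. Put $\sigma_i(r)\triangleq\sup_{t\in I_i}tr\in[0,\infty]$ and
$$(\tilde P)\qquad \tilde V\triangleq\inf\Big\{C(x)+\sum_{i\in\mathcal N}\sigma_i(b_i-\operatorname{div}_ix)\ :\ x\text{ is a flow}\Big\}.$$
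In $(\tilde P)$, node $i$ may discard flow at the unit charge $\sup I_i$ and procure flow at the unit charge $-\inf I_i$. Balance is enforced wherever $I_i=\Re$, and in particular at every nondominating node. Clearly $\tilde V\le V$.

## 3 Weak duality and complementary slackness

We begin by showing that no flow is lost inside a set that contains no ray.

**Lemma 3.1.** *Let $z$ be a flow, $d=\operatorname{div}z$, and let $U\subseteq\mathcal N$ contain no ray. Then, in $[0,\infty]$,*
$$\sum_e(z_e\Delta_e\mathbf 1_U)^++\sum_{i\in U}d_i^-=\sum_e(z_e\Delta_e\mathbf 1_U)^-+\sum_{i\in U}d_i^+ .$$

*Proof.* For any set $U$, denote the two sides by $p(U)$ and $q(U)$, and call $U$ balanced if they agree. Singletons are balanced, with finite values. Both $p$ and $q$ are additive over the components of the subgraph induced by $U$, so an unbalanced set has an unbalanced component.

Let $v\in U$, and let $w<\infty$ be the sum of $|z_e|$ over the arcs between $v$ and $U\setminus\{v\}$. Then
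$$p(U\setminus\{v\})+p(\{v\})=p(U)+w,$$
and the same holds for $q$. Hence removing a node from an unbalanced set leaves it unbalanced.

Suppose $U$ is unbalanced. Choose an unbalanced component $K_1$ and a node $v_1\in K_1$. Given $K_n$ and $v_n\in K_n$, choose an unbalanced component $K_{n+1}$ of $K_n\setminus\{v_n\}$. Since $K_n$ is connected, $K_{n+1}$ contains a neighbor $v_{n+1}$ of $v_n$. Then $v_1v_2\ldots$ is a ray in $U$, a contradiction. □

**Lemma 3.2** (Summation by parts). *Let $z$ be a flow, $d=\operatorname{div}z$, and $y\in\Re^{\mathcal N}$. Suppose that either (a) $y\in Y$, or (b) $d=0$ and $\mathcal G$ has no double ray. Then*
$$\sum_e(z_e\Delta_ey)^++\sum_i(y_id_i)^-=\sum_e(z_e\Delta_ey)^-+\sum_i(y_id_i)^+.\tag{3}$$
*If either side is finite, then $\sum_ez_e\Delta_ey=\sum_iy_id_i$, and both series converge absolutely.*

*Proof.* Let $\chi^t=\mathbf 1_{\{y>t\}}$ for $t\ge0$ and $\chi^t=-\mathbf 1_{\{y\le t\}}$ for $t<0$. Then $y=\int_\Re\chi^t\,dt$. Moreover, $\chi^t_i$ never has the opposite sign to $y_i$, and $\Delta_e\chi^t$ never has the opposite sign to $\Delta_ey$. By Tonelli's theorem, it suffices to prove (3) for each $\chi^t$.

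In case (a), the support of $\chi^t$ contains no ray, and Lemma 3.1 applies. In case (b), the node terms vanish and $\Delta_e\chi^t=\Delta_e\mathbf 1_{\{y>t\}}=-\Delta_e\mathbf 1_{\{y\le t\}}$. One of these two sets contains no ray, because a connected network with two disjoint rays has a double ray. Apply Lemma 3.1 to that set. □

**Proposition 3.3** (Weak duality). *Let $x$ be a flow with $C(x)<\infty$, and put $r=b-\operatorname{div}x$. If $y\in Y$ and $\sum_i(y_ir_i)^+<\infty$, then*
$$\phi(y)\le C(x)+\sum_iy_ir_i .$$
*Consequently, $W\le\tilde V\le V$. If $\mathcal G$ has no double ray, then $\phi(y)\le V$ for every $y\in\Re^{\mathcal N}$.*

*Proof.* We may assume $\phi(y)>-\infty$. The flow $z=x-x^0$ has divergence $-r$, and (1) gives
$$z_e\Delta_ey\le c_e(x_e)-\psi_e(y).\tag{4}$$
The left side of (3) is therefore finite, so $\sum_ez_e\Delta_ey=-\sum_iy_ir_i$. Summing (4) proves the first claim. The second follows because $y_i\in I_i$, so that $(y_ir_i)^+\le\sigma_i(r_i)$. For the third, take $x$ feasible and use Lemma 3.2(b). □

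**Lemma 3.4.** *For $y\in Y$, the value $\phi(y)$ does not depend on the reference flow. If also $\sum_ec_e(0)<\infty$ and $\sum_i|b_iy_i|<\infty$, then*
$$\phi(y)=\sum_ib_iy_i+\sum_e\inf_s\{c_e(s)-s\Delta_ey\}.\tag{5}$$

*Proof.* Let $x$ be a flow of finite cost whose imbalance $r=b-\operatorname{div}x$ satisfies $\sum_i|y_ir_i|<\infty$. Define $\psi_e'$ and $\phi'$ by (1) with $x$ in place of $x^0$. With $z=x-x^0$, we have $\psi'_e(y)=\psi_e(y)+z_e\Delta_ey$.

If $\phi(y)$ is finite, then (4) makes the left side of (3) finite. If $\phi'(y)$ is finite, then $z_e\Delta_ey\ge\psi_e'(y)-c_e(x_e^0)$ makes the right side finite. In either case Lemma 3.2 gives $\phi(y)=\phi'(y)+\sum_iy_ir_i$. This also holds when both values are $-\infty$. Now take $x$ feasible for the first claim, and $x=0$ for the second. □

**Corollary 3.5** (Complementary slackness). *Let $x$ be feasible with finite cost, and let $y\in Y$. Then $C(x)=\phi(y)$ if and only if $x_e$ minimizes $c_e(s)-s\Delta_ey$ for every arc $e$.*

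*Proof.* Use $x$ as the reference flow and compare the two series term by term. □

## 4 The dual value and absence of a duality gap

We will cut the arcs into segments of capacity at most one and then discard segments, one node at a time, until every node meets only finitely many. The remaining problem is compact. The main task is to show that each step changes the dual value by arbitrarily little.

### 4.1 The residual network

For each arc $e=(i,j)$, each sign $\varsigma\in\{+1,-1\}$, and each integer $n\ge0$ with $c_e(x_e^0+\varsigma n)<\infty$, create a *residual arc* $a$ with $\varsigma_a=\varsigma$. It leads from $i$ to $j$ if $\varsigma=+1$, and from $j$ to $i$ otherwise. Define
$$f_a(s)\triangleq c_e\big(x_e^0+\varsigma(n+s)\big)-c_e(x_e^0+\varsigma n)\quad(0\le s\le1),\qquad g_a(\tau)\triangleq\max_{0\le s\le1}\{\tau s-f_a(s)\}.$$
The function $g_a$ is finite, nonnegative, nondecreasing, convex and 1-Lipschitz. Since $f_a$ is lower semicontinuous and $f_a(0)=0$, we have $g_a(\tau)\to0$ as $\tau\to-\infty$.

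Let $\mathcal R_e$ be the set of residual arcs of $e$, and let $\mathcal R=\bigcup_e\mathcal R_e$. For $a\in\mathcal R$ and $B\subseteq\mathcal R$, put
$$m_a\triangleq g_a(0),\qquad E_B(y)\triangleq\sum_{a\in B}g_a(\Delta_ay).$$

**Lemma 4.1.** *We have $\phi(y)=C(x^0)-E_{\mathcal R}(y)$ for all $y$, and $\sum_am_a\le C(x^0)$. Moreover, if $B\subseteq\mathcal R_e$ is finite and $s\in[0,1]^B$, then*
$$c_e\Big(x_e^0+\sum_{a\in B}\varsigma_as_a\Big)\le c_e(x_e^0)+\sum_{a\in B}f_a(s_a).\tag{6}$$

*Proof.* Fix $e$ and $\tau$. The function $\chi(s)=\tau s-c_e(x_e^0+s)+c_e(x_e^0)$ is concave and vanishes at $0$, so it is positive on at most one side of $0$. Concavity also gives
$$\max_{0\le s\le n+1}\chi(\varsigma s)-\max_{0\le s\le n}\chi(\varsigma s)=g_a(\varsigma\tau)$$
for the residual arc $a$ indexed by $(e,\varsigma,n)$; the difference is zero if there is no such arc. Indeed, either $\chi(\varsigma n)$ equals the second maximum, or $\chi(\varsigma s)$ is nonincreasing for $s\ge n$ and both sides vanish. Summing,
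$$\sup_s\chi(s)=\sum_{a\in\mathcal R_e}g_a(\varsigma_a\tau).$$
Taking $\tau=\Delta_ey$ proves the first claim, and $\phi(0)\ge0$ then gives the second. Finally, let $z=\sum_{a\in B}\varsigma_as_a$. Since $c_e$ equals its biconjugate and each $g_a$ is nonnegative,
$$c_e(x_e^0+z)-c_e(x_e^0)\le\sup_\tau\sum_{a\in B}\{\varsigma_a\tau s_a-g_a(\varsigma_a\tau)\}\le\sum_{a\in B}f_a(s_a).\qquad\square$$

A *contraction* is a nondecreasing 1-Lipschitz map $\theta:\Re\to\Re$ with $\theta(0)=0$. We write $\theta y$ for its componentwise action. Then $(\theta y)_i$ lies between $0$ and $y_i$, and $\Delta_a\theta y$ lies between $0$ and $\Delta_ay$. The properties of $g_a$ give
$$g_a(\Delta_a\theta y)-g_a(\Delta_ay)\le\min\{m_a,\ |\Delta_a\theta y-\Delta_ay|\}.\tag{7}$$

**Lemma 4.2.**

*(a) For each $\epsilon>0$ there is $M>0$ with the following property. For every price $y$, some contraction $\theta$ with $|\theta|\le M$ satisfies $E_B(\theta y)\le E_B(y)+\epsilon$ for all $B\subseteq\mathcal R$.*

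*(b) Let $M>0$ and $0<\rho<1$, and let $\Theta\subseteq[-M,M]$ be finite. There is a contraction $\theta$ that equals the constant $(1-\rho)t$ near each $t\in\Theta$ and satisfies*
$$g_a(\Delta_a\theta y)\le g_a(\Delta_ay)+\min\{m_a,4\rho M\}\quad\text{whenever }\|y\|_\infty\le M.\tag{8}$$
*Inequality (8) also holds for the contraction $t\mapsto(1-\rho)t$.*

*Proof.* (a) Choose a finite nonempty $F\subseteq\mathcal R$ and a number $\ell>0$ such that
$$\sum_{a\notin F}m_a\le\epsilon/2,\qquad\sum_{a\in F}g_a(-\ell)\le\epsilon/2 .\tag{9}$$
Put $M=|F|\ell$. Given $y$, let $T$ be the union of the intervals $[y_i,y_i+\ell]$ over the arcs $(i,j)\in F$, and set $\theta(t)=\int_0^t\mathbf 1_T$. For $a\in F$ we have $\Delta_a\theta y\le\max\{\Delta_ay,-\ell\}$, so the term of $a$ increases by at most $g_a(-\ell)$. For $a\notin F$, use (7).

(b) Add $0$ and $\pm M$ to $\Theta$. Let $\delta$ be $\rho/2$ times the least distance between points of $\Theta$. Set $\theta=(1-\rho)t$ on $[t-\delta,t+\delta]$ for each $t\in\Theta$, interpolate linearly between these intervals, and keep $\theta$ constant beyond the extreme ones. All slopes lie in $[0,1]$. On $[-M,M]$, the map $\theta$ differs from the identity by at most $\rho M+\delta\le2\rho M$, as does $t\mapsto(1-\rho)t$. Now apply (7). □

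The next lemma is the only place in the proof of Proposition 4.4 where the absence of domination enters. Its construction is the one behind Jung's normal spanning trees [8].

**Lemma 4.3.** *If $v$ is not dominating, there is a dispersed set $D$ that contains $v$ and all its neighbors, such that each component of $\mathcal G-D$ has only finitely many neighbors in $D$.*

*Proof.* Let $U$ consist of $v$ and its neighbors. For any ray $R$, there is a finite $S\not\ni v$ with $v\notin K(S,R)$. This component then contains no neighbor of $v$ either. Thus $U$ is dispersed.

Number the nodes $1,2,\ldots$, and let $K_n$ be the component of $\mathcal G-\{1,\dots,n-1\}$ that contains $n$. Put $D=\{n:K_n\cap U\ne\emptyset\}$, so that $U\subseteq D$. If a component $K$ of some $\mathcal G-\{1,\dots,n\}$, $n\ge0$, misses $U$, then it misses $D$, because $K_l\subseteq K$ for each $l\in K$. Hence $D$ is dispersed.

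Finally, let $K$ be a component of $\mathcal G-D$, with least node $n$. Then $K\subseteq K_n$. Since $n\notin D$, the set $K_n$ misses $U$ and hence misses $D$. So $K=K_n$, and its neighbors lie in $\{1,\dots,n-1\}$. □

### 4.2 Discarding arcs at one node

To serve Section 5 as well, the next two propositions cover two price spaces. Either $Z=Y$, with $I_i$ and $\sigma_i$ as in Section 2, or $Z=\Re^{\mathcal N}$, with $I_i=\Re$ at every node and $\sigma_i$ defined accordingly. Put
$$Z_I\triangleq\{y\in Z:y_i\in I_i\text{ for all }i\},\qquad\mu(B)\triangleq\inf_{y\in Z_I}E_B(y)\in[0,C(x^0)].$$
The set $Z_I$ is convex. It is closed under contractions and under the componentwise maximum $\vee$ and minimum $\wedge$. It contains every $y\in Z$ with $E_{\mathcal R}(y)<\infty$, so
$$\mu(\mathcal R)=C(x^0)-\sup_{y\in Z}\phi(y).\tag{10}$$

**Proposition 4.4.** *Let $B^0\subseteq B\subseteq\mathcal R$ and $B\setminus B^0=\{a_1,a_2,\ldots\}$, where the distinct arcs $a_k$ all leave, or all enter, one node $v$. Put $B^k=B^0\cup\{a_1,\dots,a_k\}$. Then $\mu(B^k)\uparrow\mu(B)$.*

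*Proof.* Write $E_k=E_{B^k}$ and $\lambda=\lim_k\mu(B^k)\le\mu(B)$. Fix $\epsilon>0$. It suffices to find $y\in Z_I$ with $E_B(y)\le\lambda+6\epsilon$.

By Lemma 4.2(a), there are $M$ and prices $y^k\in Z_I$ such that
$$\|y^k\|_\infty\le M,\qquad E_k(y^k)\le\lambda+2\epsilon .$$
Along a subsequence, $y^k$ converges componentwise to some $\bar y$ with $\bar y_i\in I_i\cap[-M,M]$. Since $\sum_am_a<\infty$, we can choose $\rho\in(0,1)$ with $\sum_a\min\{m_a,4\rho M\}\le\epsilon$.

*Case 1: $Z=Y$ and $v$ is not dominating.* Take $D$ from Lemma 4.3. Let $B_D$ consist of the arcs of $B$ with both ends in $D$. For each component $K$ of $\mathcal G-D$, let $B_K$ consist of the arcs of $B$ with an end in $K$. These sets partition $B$. Every $a_k$ lies in $B_D$, so $B_K\subseteq B^0$.

Pass to a further subsequence along which $E_{B_K}(y^k)$ has a limit $\alpha_K$ for every $K$. Fatou's lemma gives
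$$E_{B_D}(\bar y)+\sum_K\alpha_K\le\lambda+2\epsilon .$$
Choose $\epsilon_K>0$ with $\sum_K\epsilon_K\le\epsilon$. Let $\theta_K$ be given by Lemma 4.2(b) for the finitely many values of $\bar y$ at the neighbors of $K$ in $D$. Choose $k(K)$ so far along the subsequence that

- $\theta_Ky^{k(K)}=(1-\rho)\bar y$ at all these neighbors, and
- $E_{B_K}(y^{k(K)})\le\alpha_K+\epsilon_K$.

Define $y=(1-\rho)\bar y$ on $D$ and $y=\theta_Ky^{k(K)}$ on each $K$. Then $y$ agrees with $\theta_Ky^{k(K)}$ at both ends of every arc in $B_K$. Applying (8) once to each arc gives $E_B(y)\le\lambda+4\epsilon$.

Clearly $y_i\in I_i$ for all $i$. To see that $y\in Y$, let $R$ be a ray. Some $K(S,R)$ misses $D$ and so lies in a single component $K$ of $\mathcal G-D$. Some $K(S',R)$ misses the support of $y^{k(K)}$. Then $y$ vanishes on $K(S\cup S',R)$.

*Case 2: $Z=Y$ and $v$ is dominating, or $Z=\Re^{\mathcal N}$.* Put
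$$t=(1-\rho)\bar y_v,\qquad Z_t=\{y\in Z_I:y_v=t\},\qquad\nu_k=\inf_{y\in Z_t}E_k(y).$$
Lemma 4.2(b), with $\Theta=\{\bar y_v\}$, gives $\nu_k\le\lambda+3\epsilon$ for infinitely many $k$. Since $\nu_k$ is nondecreasing, this holds for all $k$.

There is also $h\in Z_t$ with $E_{\mathcal R}(h)<\infty$. If $Z=\Re^{\mathcal N}$, take $h$ constant. Otherwise, the interval (2) for $v$ contains $0$ and has $\bar y_v$ in its closure, so it contains $t$.

Assume that the arcs $a_k$ leave $v$. The other case is obtained by reversing the order on prices, which interchanges $\vee$ and $\wedge$. We use two facts. First, on $Z_t$ each term $g_{a_k}(\Delta_{a_k}y)$ is a nonincreasing function of $y$. Second,
$$E_k(y\vee y')+E_k(y\wedge y')\le E_k(y)+E_k(y').\tag{11}$$
Indeed, $\Delta_a(y\vee y')$ and $\Delta_a(y\wedge y')$ lie between $\Delta_ay$ and $\Delta_ay'$ and have the same sum, and $g_a$ is convex.

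For $k\ge1$, choose $p^k\in Z_t$ with $E_k(p^k)\le\nu_k+\epsilon2^{-k}$, and put $w^k=p^1\vee\dots\vee p^k$. For $k\ge2$, apply (11) to $E_{k-1}$ and the first fact to $a_k$. This gives
$$E_k(w^k)+E_{k-1}(w^{k-1}\wedge p^k)\le E_{k-1}(w^{k-1})+E_k(p^k).$$
The second term on the left is at least $\nu_{k-1}$. By induction,
$$E_k(w^k)\le\nu_k+\epsilon\le\lambda+4\epsilon .$$

The limit of the increasing sequence $w^k$ need not belong to $Z$, so we cap it. By (11), the numbers $\beta_k=E_k(w^k\vee h)$ are bounded. Let $\beta=\liminf_k\beta_k$, and choose $n$ such that
$$\beta_n\le\beta+\epsilon,\qquad\sum_{l>n}g_{a_l}(\Delta_{a_l}h)\le\epsilon .$$
Put $\hat w=w^n\vee h$. Since $\hat w\ge h$, the first fact gives $E_k(\hat w)\le\beta+2\epsilon$ for all $k\ge n$. For such $k$ we also have $w^k\vee\hat w=w^k\vee h$. Hence (11) yields
$$E_k(w^k\wedge\hat w)\le E_k(w^k)+E_k(\hat w)-\beta_k\le\lambda+6\epsilon+\beta-\beta_k .$$
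The prices $w^k\wedge\hat w$ increase to a limit $y$ with $w^n\le y\le\hat w$. The support of $y$ lies in the union of the supports of $w^n$ and $\hat w$, so $y\in Z_I$. By Fatou's lemma, $E_B(y)\le\lambda+6\epsilon$. □

### 4.3 The main theorem

**Proposition 4.5.** *For each $\epsilon>0$ there is a flow $x$ with*
$$C(x)+\sum_i\sigma_i(b_i-\operatorname{div}_ix)\le\sup_{y\in Z}\phi(y)+\epsilon .$$

*Proof.* List all pairs consisting of a node and one of the two directions, leaving or entering. Start with $B_0=\mathcal R$. Obtain $B_n$ from $B_{n-1}$ by discarding all but finitely many of the arcs that belong to the $n$th pair. By Proposition 4.4, this can be done so that $\mu(B_n)\ge\mu(B_{n-1})-\epsilon2^{-n-1}$. Every node meets only finitely many arcs of $B=\bigcap_nB_n$.

Let $Z_0$ be the convex set of finitely supported members of $Z_I$. For $y\in Z_0$ and large $n$, only finitely many arcs of $B_n$ meet the support of $y$, so $E_{B_n}(y)<\infty$. Dominated convergence gives
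$$E_B(y)=\lim_nE_{B_n}(y)\ge\mu(\mathcal R)-\epsilon/2.\tag{12}$$

For $s$ in the compact cube $[0,1]^B$ and $y\in Z_0$, define
$$\Lambda(s,y)=\sum_{a\in B}f_a(s_a)-\sum_iy_i\operatorname{div}_is .$$
Since $f_a\ge-m_a$ and the second sum involves finitely many arcs, $\Lambda$ is convex and lower semicontinuous in $s$. It is affine in $y$, and $\min_s\Lambda(s,y)=-E_B(y)$.

Put $\kappa=\epsilon-\mu(\mathcal R)$. We claim that some $s$ satisfies $\Lambda(s,y)\le\kappa$ for all $y\in Z_0$. This is the usual minimax argument [6]. If the claim fails, compactness gives $y^1,\dots,y^p\in Z_0$ with $\max_l\Lambda(s,y^l)>\kappa$ for all $s$. The nonempty convex set
$$\{\xi\in\Re^p:\text{ for some }s,\ \xi_l\ge\Lambda(s,y^l)\text{ for all }l\}$$
is then disjoint from $(-\infty,\kappa]^p$. Separating the two sets gives a convex combination $y$ of the $y^l$ with $\Lambda(s,y)\ge\kappa$ for all $s$. This contradicts (12).

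Take $s$ as in the claim. The supremum over $y\in Z_0$ gives
$$\sum_{a\in B}f_a(s_a)+\sum_i\sigma_i(-\operatorname{div}_is)\le\kappa .$$
Define $x_e=x_e^0+\sum_{a\in B\cap\mathcal R_e}\varsigma_as_a$. Then $x$ is a flow and $b-\operatorname{div}x=-\operatorname{div}s$. The result follows from (6) and (10). □

**Theorem 4.6** (The dual value). *Under A1 and A2, on every connected countable network,*
$$W=\tilde V .$$
*The value $W$ is unchanged if $(D)$ is restricted to bounded prices.*

*Proof.* Proposition 3.3 gives $W\le\tilde V$, and Proposition 4.5 with $Z=Y$ gives $\tilde V\le W$. The last claim follows from Lemmas 4.1 and 4.2(a). □

Thus the duality gap is exactly the saving obtained by relaxing balance at the dominating nodes.

**Corollary 4.7** (Zero duality gap). *Under A1 and A2, suppose that $\phi(t\mathbf 1_{\{i\}})>-\infty$ for every dominating node $i$ and every real $t$. Then $W=V$. In particular, $W=V$ in each of the following cases.*

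*(a) The network has no dominating node.*

*(b) At each dominating node $i$, there are numbers $u_e\ge0$ with $\sum_{e\ni i}u_e<\infty$ such that $c_e(s)=\infty$ for $|s|>u_e$ and $e\ni i$.*

*Proof.* The hypothesis gives $I_i=\Re$ at every node, so $\tilde V=V$. In case (b), $\phi(t\mathbf 1_{\{i\}})\ge-|t|\sum_{e\ni i}(u_e+|x_e^0|)$. □

In the setting of [13], there are no dominating nodes, $Y$ consists of the finitely supported prices, and (5) is the dual function used there. These prices lie in the price space of [13]. Corollary 4.7 and the weak duality result of [13] therefore recover its Theorem 4.6.

**Example 4.8.** Let node $v$ have supply $2$, and let all other supplies be zero. Take a directed ray $j_1j_2\ldots$ and an arc $(v,j_n)$ for every $n$, all with flow range $[0,1]$ and zero cost. Add a second directed ray starting at $v$, with flow range $[0,2]$. Its first arc has unit cost $1$, and its other arcs are free. These data satisfy all the assumptions of [13] except finiteness of the degree of $v$.

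At most one unit can leave along $j_1j_2\ldots$, so $V=1$. The only dominating node is $v$. Every $y\in Y$ vanishes at $j_n$ for large $n$, so (5) shows that $I_v=(-\infty,0]$. In $(\tilde P)$, node $v$ can thus discard its supply for free, and $W=\tilde V=0$.

## 5 Networks that admit an exact dual

One might hope to repair Example 4.8 by choosing other prices. Call $\mathcal G$ *gap-free* if there is a set $Z\subseteq\Re^{\mathcal N}$, depending only on $\mathcal G$, such that $V=\sup_{y\in Z}\phi(y)$ for all supplies and costs satisfying A1 and A2, and all reference flows. The set $Z$ need not be linear or convex.

**Theorem 5.1** (Classification). *A connected countable network is gap-free if and only if it has no dominating node or has no double ray. One may take $Z=Y$ in the first case and $Z=\Re^{\mathcal N}$ in the second.*

*Proof.* The first case is Corollary 4.7. The second follows from Proposition 3.3 and from Proposition 4.5 with $Z=\Re^{\mathcal N}$.

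Conversely, suppose that $v$ dominates a ray $R$ and that $\mathcal G$ has a double ray. We extract a subgraph and then construct two problems on it.

*The subgraph.* Take disjoint tails $R_1,R_2$ of the double ray that avoid $v$. If $R$ meets $R_1$ infinitely often, then $v$ dominates $R_1$. Otherwise, replace $R_2$ by a tail of $R$ that avoids $R_1$ and $v$. In both cases, infinitely many paths lead from $v$ to $R_1\cup R_2$ and are disjoint except at $v$. Stop each at its first node in $R_1\cup R_2$. After relabeling, infinitely many end on $R_1$; keep only those.

Let $P$ be a path from $v$ to $R_2$ that meets $R_2$ only at its end. Replace $R_1$ by a tail that avoids $P$. Discard the finitely many paths that miss this tail or meet $P$ outside $v$. Let $P_0$ be the remaining path that ends first on $R_1$.

A tail of $R_2$, the paths $P$ and $P_0$, and a tail of $R_1$ form a double ray $\ldots q_{-1}q_0q_1\ldots$ with $q_0=v$. The other paths $P_1,P_2,\ldots$ lead from $q_0$ to distinct nodes $q_{n_l}$ with $n_l\ge2$, and meet the double ray only at their ends.

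Reversing an arc and reflecting its cost changes neither $V$ nor $\phi$. We may therefore assume that the arcs of the double ray are $e_n=(q_n,q_{n+1})$ and that each $P_l$ is directed away from $q_0$. In both problems below, $b=0$ and $x^0=0$, and every arc not mentioned is forced to carry zero flow at zero cost.

*The first problem.* Give $e_n$ the flow range $[0,2]$ for $n<0$. Give the other arcs of the double ray, and the arcs of the paths $P_l$, the range $[0,1]$. Let $e_{-1}$ have cost $2-s$, and let all other arcs be free.

A feasible flow has a constant value $s$ on the arcs $e_n$ with $n<0$. Balance at $q_0$ and along the paths implies that $x_{e_n}\to s$ as $n\to\infty$. Hence $s\le1$. The value $s=1$ is feasible, so $V=1$.

If $Z$ witnesses that $\mathcal G$ is gap-free, some $y\in Z$ has $\phi(y)>0$. With $\tau_n=\Delta_{e_n}y$,
$$\phi(y)=2-2(1+\tau_{-1})^+-2\sum_{n<-1}\tau_n^+-\sum_{n\ge0}\tau_n^+-\sum_{l\ge1}\sum_{e\in P_l}(\Delta_ey)^+ .$$
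All these series are therefore finite, and $\sum_{n<0}\tau_n<0$. Also,
$$\sum_{n\ge0}\tau_n=\lim_{l\to\infty}\big(y_{q_0}-y_{q_{n_l}}\big)\le\lim_{l\to\infty}\sum_{e\in P_l}(\Delta_ey)^+=0,$$
where the left side may be $-\infty$. Consequently, there is a finite set $J$ of integers with
$$\sum_{n\in J}\tau_n^->\sum_{n\in\mathbb Z}\tau_n^+ .$$

*The second problem.* Use only the arcs $e_n$, each with range $[0,1]$. Let $e_n$ have cost $\tau_n^+s+\tau_n^-(1-s)$ if $n\in J$, and $\tau_n^+s$ otherwise. Assumptions A1 and A2 hold. For the same price $y$, formula (1) gives $\phi(y)=\sum_{n\in J}\tau_n^-$. One unit of flow along the double ray costs $\sum_n\tau_n^+$. Thus $\phi(y)>V$, contradicting the choice of $Z$. □

## 6 The unseparated Lagrangian

The dual function (1) rests on summation by parts. We now show that no gap arises on any network if this step is omitted. Let $X$ be the set of flows whose imbalance $b-\operatorname{div}x$ lies in $\ell^1(\mathcal N)$. For $x\in X$ and $y\in\ell^\infty(\mathcal N)$, put
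$$L(x;y)\triangleq C(x)+\sum_iy_i(b_i-\operatorname{div}_ix).$$

**Theorem 6.1.** *Under A1 and A2, on every connected countable network,*
$$V=\sup_{y\in\ell^\infty}\ \inf_{x\in X}L(x;y).$$

*Proof.* Feasible flows belong to $X$, so the right side is at most $V$. Fix $\epsilon>0$, and take $F$, $\ell$ and $M$ from the proof of Lemma 4.2(a). We first show that
$$C(x)+M\|b-\operatorname{div}x\|_1\ge V-2\epsilon\qquad\text{for all }x\in X.\tag{13}$$

Let $x\in X$ have finite cost. Restrict each $c_e$ to the segment between $x_e^0$ and $x_e$, making it infinite elsewhere. The restricted problem has value at least $V$, has reference flow $x^0$, and has summable capacities at every node. By Corollary 4.7(b), its dual function $\phi'$ satisfies $\phi'(y)\ge V-\epsilon$ for some $y\in Y$.

The residual arcs of the restricted problem belong to $\mathcal R$, and their functions satisfy $g_a'\le g_a$. Hence (9) still holds, and Lemma 4.2(a) applies with the same $M$. We may thus assume that $\|y\|_\infty\le M$ and $\phi'(y)\ge V-2\epsilon$. Proposition 3.3, applied to the restricted problem, gives (13).

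By (13), the two convex subsets
$$\{(b-\operatorname{div}x,\alpha):x\in X,\ \alpha\ge C(x)\}\quad\text{and}\quad\{(r,\alpha):\alpha<V-2\epsilon-M\|r\|_1\}$$
of $\ell^1\times\Re$ are disjoint. The second is open and projects onto $\ell^1$, so the Hahn–Banach theorem separates them by a nonvertical hyperplane. That is, there are $y\in\ell^\infty$ and $\kappa\in\Re$ such that $\alpha+\sum_iy_ir_i$ is at least $\kappa$ on the first set and at most $\kappa$ on the second. Taking $r=0$ in the second set gives $\kappa\ge V-2\epsilon$. Therefore $L(x;y)\ge V-2\epsilon$ for all $x\in X$. □

In Example 4.8, let $y=1$ at $v$ and at every $j_n$, and $y=0$ elsewhere. For $x\in X$ of finite cost, $L(x;y)=2-\lim_nx_{(j_n,j_{n+1})}\ge1$. This price certifies $V=1$ by using the capacity of the ray at infinity, which the arc-separable dual does not account for.

## 7 Application to infinite-horizon shortest path problems

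Suppose the nodes are partitioned into stages $S_1,S_2,\ldots$, and every arc leads from one stage to the next. The shortest path model of [13] has stages of uniformly bounded size. We allow infinitely many parallel arcs, and we allow infinite stages provided that no two consecutive stages are infinite. For instance, finite stages of states may alternate with countably infinite stages of actions. Let $W_n$ be the supremum of $\phi$ over the prices that vanish after stage $n$.

**Corollary 7.1** (Dual value convergence). *For a connected network of this form satisfying A1 and A2, $W_n\uparrow V$.*

*Proof.* Of any two consecutive nodes on a ray, one lies in a finite stage. Hence no ray stays within finitely many stages. For every finite stage $S_n$ and every ray $R$, the component $K(S_n,R)$ therefore lies in the later stages. It follows that no node is dominating and that every finite union of stages is dispersed.

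Conversely, suppose a set meets infinitely many stages. Choose one of its nodes in each of them and apply the star–comb lemma. The second alternative is impossible, because infinitely many otherwise disjoint paths from one node cannot cross a later finite stage. So the set is not dispersed.

Thus $Y$ consists exactly of the prices that vanish after some stage, and Corollary 4.7 applies. □

No discounting, capacities or bounds on the costs are needed beyond A2. For decision trees with infinite branching, Corollary 4.7 still gives $W=V$, but a common horizon for all branches may not suffice.

**Example 7.2.** Let a root $o$ have supply $1$, and let all other supplies be zero. For each $n\ge1$, attach a directed ray to $o$. All arcs have flow range $[0,1]$. The $n$th arc of the $n$th ray has unit cost $1$, and all other arcs are free. Every route pays once, so $V=1$.

Suppose $y$ vanishes beyond a fixed distance from $o$. In (5), each ray with sufficiently large index then contributes at most $-y_o^+$. So $\phi(y)>-\infty$ forces $y_o\le0$, and hence $\phi(y)\le0$. Neither finite-horizon prices nor finitely supported prices close the gap.

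On the other hand, let $y=1$ at the root and at all nodes that precede the costly arc on each ray, and let $y=0$ elsewhere. This price has dispersed support, and $\phi(y)=1=V$.
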